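# Super minimizers and the distribution of multipliers under linear tilts: a trace class criterion

Claude

*Autonomous unpublished manuscript*

**Abstract** We study multiobjective problems on weakly compact subsets of a separable Hilbert space. The cost is a d.c. mapping composed with a bounded linear operator $S$, the ordering cone is solid, and the cost is tilted by a linear functional along a fixed interior direction. We prove that $S$ is of trace class if and only if, for every such problem with finitely many objectives and all tilts outside a Haar null set, almost every weakly minimal value is super minimal. For trace class $S$ and a suitable Gaussian tilt we obtain two quantitative laws. On each line parallel to the tilt direction, a weakly minimal value with super efficiency constant above $M$ occurs with probability $O(1/M)$, in any Banach image space. With finitely many objectives, the normalized multiplier on almost every such line has a density of bounded variation. For every other $S$ we construct two convex Lipschitzian objectives on a compact set such that, for a set of tilts that is not Haar null, the Pareto front has positive length but only countably many super minimal points.

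**Keywords** Variational analysis · Multiobjective optimization · Super efficiency · Lagrange multipliers · Tilt perturbations · Trace class operators

**Mathematics Subject Classification** 90C29 · 90C31 · 49J52 · 28C20

## 1 Introduction

We consider the family of constrained *multiobjective problems*

$$\text{minimize } f_a(x):=g(Sx)+\big[\varphi(x)+\langle a,x\rangle\big]e\ \text{ subject to } x\in\Omega\subset X, \tag{1.1}$$

indexed by the *tilt* $a\in X$. One may think of $x$ as a control, $Sx$ as its state, $g$ as the list of criteria, and $\varphi$ as a cost shared by all criteria. Our standing assumptions are as follows.

**(H1)** $S\colon X\to Y$ is a bounded linear operator between real separable Hilbert spaces, $\Omega\ne\emptyset$ is weakly compact, and $\varphi\colon\Omega\to\mathbb R$ is weakly lower semicontinuous (l.s.c.).

**(H2)** The Banach space $Z$ is ordered by a closed convex cone $\Theta\ne Z$. The vector $e$ satisfies $\|e\|=1$ and $e+\rho\mathbb B\subset\Theta$ with some $\rho>0$.

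**(H3)** The mapping $g\colon D\to Z$ is defined on a convex set $D\supset S(\Omega)$. There are $h\colon D\to\mathbb R$ and $L>0$ such that $h+\langle z^*,g\rangle$ is convex and $L$-Lipschitzian for every $z^*\in\mathbb B^*$.

Thus $g$ is a *d.c. mapping* in the sense of Veselý and Zajíček [25]. Assumption (H3) holds if $g$ has a Lipschitzian derivative on a ball $D$. It also holds if $Z=\mathbb R^m$ and each component of $g$ is a difference of Lipschitzian convex functions. No convexity, regularity or constraint qualification is imposed on $\Omega$.

A value $\bar z\in f_a(\Omega)$ is *weakly minimal* if $f_a(\Omega)$ does not meet $\bar z-\operatorname{int}\Theta$, and *minimal* if $f_a(\Omega)\cap(\bar z-\Theta)=\{\bar z\}$. It is *$M$-super minimal* if

$$\|z-\bar z\|\le M\operatorname{dist}(z-\bar z;-\Theta)\quad\text{for all } z\in f_a(\Omega). \tag{1.2}$$

When (1.2) holds for some $M$, the value is *super minimal* and its preimages are *super minimizers*. This notion is due to Borwein and Zhuang [6], and it refines the proper efficiency of Geoffrion [12] and Henig [15].

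Bao and Mordukhovich [3] established coderivative necessary conditions for super minimizers in Asplund spaces under normal compactness and qualification assumptions. When the positive dual cone $\Theta^+$ is solid, their multiplier belongs to $\operatorname{int}\Theta^+$, so no criterion is ignored. Two questions follow. How much of the Pareto front do such conditions cover, and how are the multipliers spread over the dual cone?

The density theorems of Arrow–Barankin–Blackwell type [2, 6, 15], whose limits in infinite dimensions are examined in [9], do not settle these questions, since a dense set may be countable. Our goal is to answer them for typical tilts and to find the exact compactness that the answer requires. Recall that $S$ is of *trace class* if it is compact and its singular values are summable. Under (H1)–(H3) we prove the following.

- **Criterion** (Theorem 5.2). The operator $S$ is of trace class if and only if, for every problem (1.1) with $Z=\mathbb R^m$ and all tilts outside a Haar null set, $\mathcal H^{m-1}$-almost every weakly minimal value is super minimal.
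- **Super efficiency constants** (Theorem 4.1). Let $S$ be of trace class, and let $a$ have a Gaussian law adapted to $S$. For *every* line parallel to $e$, the probability that it carries a weakly minimal value violating (1.2) is $O(1/M)$. Here $Z$ may be infinite-dimensional, and the order is sharp.
- **Multipliers** (Theorem 4.3). For the same tilts and $Z=\mathbb R^m$, the normalized multiplier on almost every such line has a *density of bounded variation*. Strict positivity only says that multipliers avoid the boundary of $\Theta^+$. This theorem shows that they avoid any prescribed null set, with an explicit estimate.
- **Failure outside the trace class** (Theorem 5.1). For any other $S$, there are two convex objectives and a compact constraint set whose front has positive length but only countably many super minimal points, for a set of tilts that is not Haar null.

The constants in both quantitative laws are independent of $\Omega$, of $\varphi$ and of the number of objectives, once $L$ and $\rho$ are fixed. We do not treat ordering cones with empty interior.

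The closest earlier results concern generic nondegeneracy in finite dimensions. They cover smooth programs [24], convex and lower-$C^2$ functions [11], semialgebraic problems [10], and smooth strongly convex multiobjective problems [14]. Generic uniqueness of the value selected by a weighted sum is proved in [17] for arbitrary feasible sets, but weighted sums may miss most of a nonconvex front. Our approach instead shows that the *law* of a randomly tilted minimizer is stable in total variation under d.c. changes of the cost.

Section 2 collects the tools, and Sect. 3 proves the stability property. Section 4 derives the results for trace class operators. Section 5 contains the counterexample and the criterion.

We write $\mathbb B$ and $\mathbb B^*$ for the closed unit balls of a space and its dual, and $\mathcal H^d$ for Hausdorff measure. The Fréchet constructions $\widehat N,\widehat\partial$, the limiting constructions $N,\partial$, and the indicator function $\delta(\cdot;\Omega)$ are as in [19]. Unless stated otherwise, $\mathbb R^m$ is Euclidean and $m\ge2$.

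## 2 Basic tools of scalarization and Gaussian analysis

A subset of $X$ is *Haar null* [8] if it lies in a Borel set $\mathcal N$ for which some Borel probability measure vanishes on all translates of $\mathcal N$. In finite dimensions these are the Lebesgue null sets.

Take an orthonormal basis $(v_i)$ of $X$ and numbers $\sigma_i>0$ with $\sum\sigma_i^2<\infty$. Let $\gamma$ be the Gaussian measure under which the coordinates $a_i=\langle a,v_i\rangle$ are independent and centered with variances $\sigma_i^2$. We call $\gamma$ *adapted* to $S$ if

$$W:=\Big(\sum_i\sigma_i^{-2}\|Sv_i\|^2\Big)^{1/2}<\infty. \tag{2.1}$$

Adapted measures exist exactly when $S$ is of trace class. Indeed, (2.1) implies $\sum\|Sv_i\|<\infty$ by the Cauchy–Schwarz inequality. Conversely, take a basis of eigenvectors of $S^*S$ and put $\sigma_i^2=\|Sv_i\|+2^{-i}$. Rescaling the $\sigma_i$ gives adapted tilts of arbitrarily small variance. If $S$ is the identity of $\mathbb R^n$ and $\sigma_i=\sigma$, then $W=\sqrt n/\sigma$.

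*From now until the end of Sect. 4, $S$ is of trace class and $\gamma$ is adapted to $S$.*

The series $\zeta(a):=\sum_i\sigma_i^{-2}a_iSv_i$ converges in $L^2(\gamma;Y)$, and $\int\|\zeta\|^2d\gamma=W^2$. For $u\in Y$ and a Borel set $A\subset X$, the Cameron–Martin formula [5, Sect. 2.4] reads

$$\gamma(A-S^*u)=\int_A\exp\Big(\langle u,\zeta(a)\rangle-\frac12\sum_i\sigma_i^{-2}\langle u,Sv_i\rangle^2\Big)d\gamma(a).$$

Since $\exp s\ge1+s$, it follows that

$$\gamma(A-S^*u)\ge\int_A\Big(1-\ell\|\zeta\|-\tfrac12\ell^2W^2\Big)d\gamma\quad\text{whenever }\|u\|\le\ell. \tag{2.2}$$

We use the standard scalarizing function $\theta(z):=\min\{s\in\mathbb R\mid se-z\in\Theta\}$; see [13, 22]. It is finite, sublinear and nondecreasing with respect to $\Theta$, and it is negative exactly on $-\operatorname{int}\Theta$. Moreover,

$$\theta(z+se)=\theta(z)+s,\qquad|\theta(z)|\le\|z\|/\rho,\qquad\theta(z)\le\operatorname{dist}(z;-\Theta)/\rho. \tag{2.3}$$

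In particular, $\rho\le1$. For $r\in Z$ and $c\in\mathbb R$ define

$$\psi_r(x):=\varphi(x)+\theta\big(g(Sx)-r\big),\qquad q_r(x):=\operatorname{dist}\big(g(Sx)-r;\mathbb Re\big),$$

$$V_c(a,r):=\min_{x\in\Omega}\big\{\psi_r(x)+cq_r(x)+\langle a,x\rangle\big\},\qquad V:=V_0.$$

By (H3), both $h$ and $g$ are $L$-Lipschitzian. As $S$ is compact, $g\circ S$ is weak-to-norm continuous on $\Omega$, so these minima are attained. The function $V_c$ is Lipschitzian in $(a,r)$ and nondecreasing in $c$.

Subtracting a distance term to detect super minimizers is the idea of [3, Lemma 3.2]. In the following version the subtracted term does not depend on the tilt or on the unknown minimizer.

**Lemma 2.1** (scalar tests along a line) *Let $a\in X$ and $r\in Z$.*

*(i) The line $r+\mathbb Re$ contains a weakly minimal value if and only if $q_r$ vanishes at some minimizer of $\psi_r+\langle a,\cdot\rangle$. This is equivalent to $V_1(a,r)=V(a,r)$, and the value is then $\bar z=r+V(a,r)e$.*

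*(ii) Let $M\ge2/\rho$ and $c=4/(\rho^2M)$. If $V_1(a,r)=V(a,r)=V_{-c}(a,r)$, then $\bar z$ is $M$-super minimal.*

*Proof* By (2.3),

$$\theta\big(f_a(x)-r-se\big)=\psi_r(x)+\langle a,x\rangle-s. \tag{2.4}$$

The equality $q_r(\bar x)=0$ means that $f_a(\bar x)=r+se$ for some $s$, and (2.4) then gives $s=\psi_r(\bar x)+\langle a,\bar x\rangle$. This value is weakly minimal exactly when (2.4) is nonnegative on $\Omega$, that is, when $s=V(a,r)$. The equivalence with $V_1=V$ follows from $q_r\ge0$ and the attainment of the minima.

To prove (ii), take $x\in\Omega$ and put $w:=f_a(x)-\bar z$. The equality $V_{-c}=V$ and (2.4) give $\theta(w)\ge cq_r(x)$. Write $w=w'+se$ with $\|w'\|=q_r(x)$. Then $s=\theta(w)-\theta(w')$, and hence

$$\|w\|\le\theta(w)+\frac2\rho q_r(x)\le\Big(1+\frac{\rho M}2\Big)\theta(w)\le\rho M\theta(w)\le M\operatorname{dist}(w;-\Theta).\qquad\square$$

Suppose now that $Z=\mathbb R^m$, and put $H:=e^\perp$. By (2.4),

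$$f_a(\Omega)+\Theta=\{t+se\mid t\in H,\ s\ge V(a,t)\}.$$

At each $t\in H$ where the Lipschitzian function $V(a,\cdot)\colon H\to\mathbb R$ is differentiable, set

$$\lambda(a,t):=-\nabla_tV(a,t)\in H,\qquad z^*(a,t):=e+\lambda(a,t).$$

At the point $\bar z=t+V(a,t)e$ we then have

$$\widehat N\big(\bar z;f_a(\Omega)+\Theta\big)=-\mathbb R_+z^*(a,t). \tag{2.5}$$

Thus $z^*(a,t)\in\Theta^+$ and $\langle z^*(a,t),e\rangle=1$. When $\bar z$ is a weakly minimal value, we call $z^*(a,t)$ its *normalized multiplier*.

## 3 Stability of minimizers under Gaussian tilts

Throughout this section $\psi\colon\Omega\to\mathbb R$ is an arbitrary weakly l.s.c. function. We begin with a standard fact.

**Lemma 3.1** (uniqueness of tilted minimizers) *There is a Borel set $\mathcal D_\psi$ of full $\gamma$-measure on which $\psi+\langle a,\cdot\rangle$ has a unique minimizer $x_\psi(a)$. The mapping $x_\psi$ is norm-to-weak continuous on $\mathcal D_\psi$.*

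*Proof* The minimum value is a concave Lipschitzian function of $a$, and every minimizer is a supergradient of it. Let $\mathcal D_\psi$ be the Borel set where its partial derivatives along all $v_i$ exist. On this set they determine every coordinate of the minimizer. On each line parallel to $v_i$, the $i$th derivative fails to exist at only countably many points. Hence $\gamma(\mathcal D_\psi)=1$ by Fubini's theorem. Finally, if $a^n\to a$ in $\mathcal D_\psi$, then every weak cluster point of $x_\psi(a^n)$ minimizes $\psi+\langle a,\cdot\rangle$. This gives the continuity. $\square$

The next lemma says that moving each tilt by a subgradient of a convex function, taken at the corresponding minimizer, loses little measure.

**Lemma 3.2** (shifts by subgradients) *Let $k\colon D\to\mathbb R$ be convex and $\ell$-Lipschitzian, and let $K\subset\mathcal D_\psi$ be compact. Let $K'$ consist of all vectors $a-S^*u$ such that $a\in K$, $\|u\|\le\ell$, and*

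$$k(Sx)\ge k\big(Sx_\psi(a)\big)+\big\langle u,Sx-Sx_\psi(a)\big\rangle\quad\text{for all }x\in\Omega. \tag{3.1}$$

*Then $K'$ is compact and $\gamma(K')\ge\gamma(K)-2\ell W$.*

*Proof* For $\varepsilon\ge0$ define $K_\varepsilon$ in the same way, with $\varepsilon$ subtracted from the right-hand side of (3.1). Since $a\mapsto Sx_\psi(a)$ is norm continuous, the admissible pairs $(a,u)$ form a compact subset of $K\times\ell\mathbb B$, where the ball carries the weak topology. Since $S^*$ is compact, the mapping $(a,u)\mapsto a-S^*u$ is continuous on this product. Therefore the sets $K_\varepsilon$ are compact and decrease to $K_0=K'$ as $\varepsilon\downarrow0$. It suffices to estimate $\gamma(K_\varepsilon)$ for $\varepsilon>0$.

Extend $k$ to an $\ell$-Lipschitzian convex function on $Y$. Taking subgradients at a finite net of the compact set $S(\Omega)$, we find a function

$$k_\varepsilon(y)=\max_{1\le j\le n}\{\langle u_j,y\rangle+c_j\},\qquad\|u_j\|\le\ell,$$

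with $k-\varepsilon\le k_\varepsilon\le k$ on $S(\Omega)$. For $a\in K$ let $j(a)$ be the least index active at $Sx_\psi(a)$, and put $T(a):=a-S^*u_{j(a)}$. Then $T(K)\subset K_\varepsilon$.

We claim that $T$ is injective. Indeed,

$$\psi(x)+k_\varepsilon(Sx)+\langle T(a),x\rangle=\big[\psi(x)+\langle a,x\rangle\big]+\big[k_\varepsilon(Sx)-\langle u_{j(a)},Sx\rangle\big].$$

The point $x_\psi(a)$ minimizes both brackets, and it is the only minimizer of the first one. So it is the unique minimizer of the left-hand side. Thus $T(a)$ determines $x_\psi(a)$, then $j(a)$, and finally $a$.

The Borel sets $A_j:=\{a\in K\mid j(a)=j\}$ therefore have disjoint translates $A_j-S^*u_j$. Summing (2.2) over $j$ gives

$$\gamma(K_\varepsilon)\ge\gamma(K)-\ell W-\tfrac12\ell^2W^2.$$

This proves the estimate when $\ell W\le1$. Otherwise the estimate is trivial. $\square$

**Theorem 3.3** (stability in total variation) *Let $k_1,k_2\colon D\to\mathbb R$ be convex with Lipschitz constants $\ell_1,\ell_2$, and let $\psi':=\psi+(k_1-k_2)\circ S$. Then for every Borel set $C\subset\Omega$ we have*

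$$\big|\gamma\{x_{\psi'}\in C\}-\gamma\{x_\psi\in C\}\big|\le2(\ell_1+\ell_2)W.$$

*Proof* First let $k_2=0$. Apply Lemma 3.2 with $k=k_1$ to a compact set $K\subset\{x_\psi\in C\}$. If $b=a-S^*u\in K'$, then (3.1) shows that $x_\psi(a)$ minimizes $\psi'+\langle b,\cdot\rangle$. Hence $x_{\psi'}(b)\in C$ for almost all $b\in K'$. By inner regularity,

$$\gamma\{x_{\psi'}\in C\}\ge\gamma\{x_\psi\in C\}-2\ell_1W.$$

The same inequality for $\Omega\setminus C$ gives the opposite estimate. In general, compare both $\psi$ and $\psi'$ with $\psi+k_1\circ S=\psi'+k_2\circ S$. $\square$

**Remark 3.4** (related ideas). Lemma 3.2 is a Gaussian counterpart of the classical fact that adding a convex function increases the Monge–Ampère measure [23]. Comparing perturbed minimizers by shifting the noise is familiar in online optimization [16] and in differential privacy [7]. A shift depending on the minimizer is used in [20] for nonconvex costs on discrete sets. Theorem 3.3 needs no convexity of $\psi$, smoothness of $k_i$, or discreteness of $\Omega$.

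## 4 Super minimizers and multipliers for trace class operators

We first estimate the constant in (1.2). The result plays the role, for continuous problems, of the gap estimates of Beier and Vöcking [4] in discrete optimization.

**Theorem 4.1** (tail of the super efficiency constant) *Assume (H1)–(H3), and let $\gamma$ be adapted to $S$. Fix any $r\in Z$ and $M\ge2/\rho$. Outside a Borel set of tilts of $\gamma$-measure at most*

$$\frac{16LW}{\rho^2M}, \tag{4.1}$$

*every weakly minimal value of (1.1) on the line $r+\mathbb Re$ is $M$-super minimal.*

*Proof* By the Hahn–Banach theorem,

$$k:=h+\operatorname{dist}\big(g(\cdot)-r;\mathbb Re\big)=\sup\big\{h+\langle z^*,g(\cdot)-r\rangle\ \big|\ z^*\in\mathbb B^*,\ \langle z^*,e\rangle=0\big\}.$$

So $k$ is convex and $L$-Lipschitzian, and $q_r=(k-h)\circ S$. Fix $c>0$, and put $C:=\{q_r=0\}$ and $\psi':=\psi_r-cq_r$. For almost all $a$, Lemma 2.1(i) shows that $V_1(a,r)=V(a,r)$ exactly when $x_{\psi_r}(a)\in C$. If $x_{\psi'}(a)\in C$, then $V_1(a,r)\le V_{-c}(a,r)$, so $V_{-c}$, $V$ and $V_1$ agree at $(a,r)$. Theorem 3.3 now yields

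$$\gamma\big\{a\mid V_1(a,r)=V(a,r)>V_{-c}(a,r)\big\}\le\gamma\{x_{\psi_r}\in C\}-\gamma\{x_{\psi'}\in C\}\le4cLW. \tag{4.2}$$

Take $c=4/(\rho^2M)$ and apply Lemma 2.1(ii). $\square$

**Example 4.2** (sharpness of the order $W/M$). Let $X=Y$ and $Sv_i=s_iv_i$ with $s_i>0$. Equip $Z=\mathbb R^2$ with the maximum norm, and take $\Theta=\mathbb R^2_+$, $e=(1,1)$ and $\rho=1$. Put

$$\Omega=\{x\mid|x_i|\le2^{-i}\},\qquad\varphi=0,\qquad g(y)=\Big(0,\sum_i\frac{s_i}{\sigma_iW}|y_i|\Big).$$

Then (H3) holds with $L=2$. Write $w_i:=s_i^2/(\sigma_iW)$, so that $\sum w_i/\sigma_i=W$. Almost surely the first objective has the unique minimizer $\bar x_i=-2^{-i}\operatorname{sign}a_i$. Its value is minimal and lies on the fixed line $(0,\sum2^{-i}w_i)+\mathbb Re$.

Replacing $\bar x_i$ by $0$ changes the value by $2^{-i}(|a_i|,|a_i|-w_i)$. Hence (1.2) forces $|a_i|\ge w_i/(M+1)$ for every $i$. A standard normal variable exceeds $s$ in modulus with probability at most $\exp(-s/2)$. Therefore (1.2) fails with probability at least $1-\exp\big(-W/(2M+2)\big)$.

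We turn to multipliers. For $Z=\mathbb R^m$, $t\in H$ and a Borel set $A\subset H$, define

$$\nu_t(A):=\gamma\big\{a\ \big|\ t+\mathbb Re\text{ contains a weakly minimal value, and }\lambda(a,t)\in A\big\}.$$

**Theorem 4.3** (distribution of multipliers) *Assume (H1)–(H3) with $Z=\mathbb R^m$, and let $\gamma$ be adapted to $S$. For almost every $t\in H$ we have*

$$|\nu_t(A+\mu)-\nu_t(A)|\le6LW\|\mu\|\quad\text{for all Borel }A\subset H\text{ and all }\mu\in H. \tag{4.3}$$

*For these $t$, the measure $\nu_t$ has a density of bounded variation on $H$, and*

$$\nu_t(A)\le6LW\,\mathcal H^{m-1}(A)^{1/(m-1)}. \tag{4.4}$$

*Proof* For each rational $c>0$ introduce the auxiliary functions

$$\widetilde\psi_t(x):=\psi_t(x)+c\big[h(Sx)+q_t(x)\big],\qquad\widetilde V(a,t):=\min_{x\in\Omega}\big\{\widetilde\psi_t(x)+\langle a,x\rangle\big\}.$$

By the theorems of Rademacher and Fubini, almost every $t\in H$ has the following property: for $\gamma$-almost all $a$, the function $V(a,\cdot)$ and all the functions $\widetilde V(a,\cdot)$ are differentiable at $t$. Fix such a $t$ and a rational $c>0$. Put $\varepsilon:=2cLW$, $\nu:=\nu_t$, $C:=\{q_t=0\}$, and

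$$\widetilde\nu(A):=\gamma\big\{a\ \big|\ x_{\widetilde\psi_t}(a)\in C,\ -\nabla_t\widetilde V(a,t)\in A\big\}.$$

As in the proof of Theorem 4.1, $\widetilde\psi_t-\psi_t$ is a convex $cL$-Lipschitzian function of $Sx$. Theorem 3.3 and Lemma 2.1(i) give

$$\widetilde\nu(H)\le\nu(H)+\varepsilon. \tag{4.5}$$

We claim that the single measure $\widetilde\nu$ almost dominates all small translates of $\nu$:

$$\widetilde\nu(A+\mu)\ge\nu(A)-\varepsilon\quad\text{whenever }\mu\in H,\ \|\mu\|\le c. \tag{4.6}$$

By (H3), the function $k:=ch+\langle\mu,g\rangle$ is convex and $cL$-Lipschitzian. Since $\mu\perp e$, we have

$$\widetilde\psi_{t'}(x)\ge\psi_{t'}(x)+k(Sx)-\langle\mu,t'\rangle\quad\text{for all }x\in\Omega,\ t'\in H, \tag{4.7}$$

with equality when $q_{t'}(x)=0$. Take a compact set $K\subset\mathcal D_{\psi_t}$ inside the event defining $\nu(A)$, and form $K'$ as in Lemma 3.2 for $\psi_t$ and $k$. Let $b=a-S^*u\in K'$ and $\bar x:=x_{\psi_t}(a)$. Then $\bar x\in C$. With $\kappa:=k(S\bar x)-\langle u,S\bar x\rangle$, inequalities (4.7) and (3.1) give

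$$\widetilde\psi_{t'}(x)+\langle b,x\rangle\ge V(a,t')+\kappa-\langle\mu,t'\rangle,$$

and equality holds at $(x,t')=(\bar x,t)$. Thus $\bar x$ minimizes $\widetilde\psi_t+\langle b,\cdot\rangle$, and the function

$$\widetilde V(b,\cdot)-V(a,\cdot)+\langle\mu,\cdot\rangle$$

attains its minimum at $t$. For almost all $b\in K'$ we conclude that $x_{\widetilde\psi_t}(b)\in C$ and

$$-\nabla_t\widetilde V(b,t)=\lambda(a,t)+\mu\in A+\mu.$$

Hence $\widetilde\nu(A+\mu)\ge\gamma(K')\ge\gamma(K)-\varepsilon$, and (4.6) follows by inner regularity.

Now apply (4.6) with $\mu=0$ to the complement of a Borel set $A'$. Together with (4.5), this gives $\widetilde\nu(A')\le\nu(A')+2\varepsilon$. Consequently,

$$\nu(A)\le\widetilde\nu(A+\mu)+\varepsilon\le\nu(A+\mu)+3\varepsilon.$$

Exchanging the roles of $A$ and $A+\mu$ and letting $c\downarrow\|\mu\|$ proves (4.3).

If $A$ is Lebesgue null, then $\nu(A+\mu)=0$ for almost all $\mu$ by Fubini's theorem, and (4.3) gives $\nu(A)=0$. So $\nu$ has a density $p$, and (4.3) implies

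$$\|p(\cdot+\mu)-p\|_{L^1}\le12LW\|\mu\|.$$

Each distributional partial derivative $D_ip$ is therefore a measure of total variation at most $12LW$. This means that $p$ has bounded variation [1]. Put $d=m-1$. The Gagliardo–Nirenberg inequality [21], extended to such functions by mollification, states that

$$\|p\|_{L^{d/(d-1)}}\le\frac12\prod_{i=1}^d|D_ip|(H)^{1/d},$$

with the $L^\infty$ norm on the left if $d=1$. The right-hand side is at most $6LW$, and Hölder's inequality yields (4.4). $\square$

**Corollary 4.4** (super minimality and multiplier rule at almost every value) *Assume (H1)–(H3) with $Z=\mathbb R^m$ and $S$ of trace class. Let $A\subset H$ be any Lebesgue null set. For all $a$ outside a Haar null set, $\mathcal H^{m-1}$-almost every weakly minimal value $\bar z$ of (1.1) is super minimal and has a normalized multiplier*

$$z^*\in(\operatorname{int}\Theta^+)\setminus(e+A).$$

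*If $\bar z=f_a(\bar x)$ and $f_a$ extends to a Lipschitzian mapping around $\bar x$, then*

$$0\in\widehat\partial\big[\langle z^*,f_a\rangle+\delta(\cdot;\Omega)\big](\bar x)\subset\partial\langle z^*,f_a\rangle(\bar x)+N(\bar x;\Omega). \tag{4.8}$$

*Proof* Enlarge $A$ to a Borel null set containing the boundary in $H$ of the convex set $\{\lambda\in H\mid e+\lambda\in\Theta^+\}$. Let $\mathcal E$ be the Borel set of pairs $(a,t)\in X\times H$ with $V_1(a,t)=V(a,t)$ for which one of the following occurs:

- $V_{-c}(a,t)<V(a,t)$ for all $c>0$;
- $\lambda(a,t)$ does not exist;
- $\lambda(a,t)\in A$.

By (4.2), Rademacher's theorem and Theorem 4.3, the set $\mathcal E$ is null for $\gamma\otimes\mathcal H^{m-1}$. Hence the Borel set $\mathcal N$ of tilts whose section of $\mathcal E$ has positive measure is $\gamma$-null. Replacing $\varphi$ by $\varphi+\langle b,\cdot\rangle$ preserves (H1) and turns $\mathcal N$ into $\mathcal N-b$. Thus $\gamma$ vanishes on all translates of $\mathcal N$, so $\mathcal N$ is Haar null.

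For $a\notin\mathcal N$, the Lipschitzian mapping $t\mapsto t+V(a,t)e$ sends the section of $\mathcal E$ to an $\mathcal H^{m-1}$-null set. All remaining weakly minimal values are super minimal by Lemma 2.1, and their multipliers are as stated by the choice of $A$.

The first inclusion in (4.8) follows from (2.5), because $\|f_a(x)-\bar z\|=O(\|x-\bar x\|)$. The second is the subdifferential sum rule for a Lipschitzian and an l.s.c. function [19, Theorem 2.33]. $\square$

**Remark 4.5** (comparison with known conditions). The right-hand side of (4.8) gives the condition of [3, Theorem 3.8] for Lipschitzian costs. There super minimality is a hypothesis. Here it is a conclusion at almost every weakly minimal value, and the rule holds in the stronger Fréchet form.

Applying Corollary 4.4 to the intersections of $\Omega$ with a countable base of closed balls gives the corresponding statement for local weak and local super minimizers. A set-valued cost $F\colon X\rightrightarrows\mathbb R^m$ with weakly compact graph is covered by taking $\Omega=\operatorname{gph}F$ and $S(x,z)=z$. In that case the tilt acts on both $x$ and $z$.

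## 5 Necessity of the trace class condition

We now drop the assumption that $S$ is of trace class. In the construction below, infinitely many coordinates of a minimizer record the average slope of the front. The constraint set uses this record to turn the front into a staircase at every scale. We take $e=(1,1)$, since normalizing $e$ only rescales the tilts.

**Theorem 5.1** (fronts with countably many super minimal points) *Let $S\colon X\to Y$ be a bounded operator of infinite rank. Take $Z=\mathbb R^2$, $\Theta=\mathbb R_+^2$ and $\varphi=0$. There are a mapping $g\colon Y\to\mathbb R^2$ with convex Lipschitzian components, a norm compact set $\Omega$, and a dense $G_\delta$ subset $\mathcal N$ of a neighborhood of the origin such that, for every $a\in\mathcal N$:*

*(a) the minimal values of (1.1) have $\mathcal H^1$-measure at least $1/2$;*

*(b) with at most countably many exceptions, each weakly minimal value $\bar z$ fails to be super minimal, and every vector in $\widehat N(\bar z;f_a(\Omega)+\Theta)$ has zero second component.*

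*If $S$ is not of trace class, these objects can be chosen so that $\mathcal N$ is not Haar null.*

*Proof* **Step 1: the data.** Choose orthonormal vectors $v_{-1},v_0,v_1,\dots$ whose images $Sv_i$ are nonzero and pairwise orthogonal. Put $s_i:=\|Sv_i\|$. If $S$ is not of trace class, we also require $\sum s_i=\infty$. For compact $S$, take its singular vectors. A noncompact $S$ is bounded below on an infinite-dimensional subspace. In that subspace choose each $v_i$ orthogonal to all preceding $v_j$ and $S^*Sv_j$.

Write $x_i=\langle x,v_i\rangle$ and $a_i=\langle a,v_i\rangle$. Unmarked sums below run over positive indices. Put

$$w_i:=\Big(\frac{s_i}{s_1+\dots+s_i}\Big)^{3/2},\qquad i\ge1.$$

Comparison with $\int_{s_1}^\infty s^{-3}ds$ shows that $(w_i/s_i)\in\ell^2$, and hence $(w_i)\in\ell^2$. If $\sum s_i=\infty$, then $\sum w_i^{2/3}=\infty$ by the Abel–Dini theorem.

On the closed span of the $v_i$ we have $x_i=s_i^{-2}\langle Sx,Sv_i\rangle$, and the vectors $Sv_i/s_i$ are orthonormal. So there is a mapping $g$ with convex Lipschitzian components such that, on this span,

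$$g(Sx)=\Big(x_{-1},\ x_{-1}+x_0+\sum w_i|x_i|\Big).$$

Partition $\mathbb N$ into infinite sets $I_\alpha$ indexed by the rationals $\alpha\in(0,1/2)$, and write $\alpha_i=\alpha$ for $i\in I_\alpha$. If $\sum w_i^{2/3}=\infty$, arrange that

$$\sum_{i\in I_\alpha}w_i^{2/3}=\infty\quad\text{for every }\alpha. \tag{5.1}$$

This is done by distributing consecutive finite blocks whose sums are at least $1$. Choose negative integer powers of two $\tau_1>\tau_2>\cdots$ with $\tau_i\le2^{-i}w_i/i$. Define the l.s.c. sawtooth functions

$$\omega_j(t):=t-\tau_j\lfloor t/\tau_j\rfloor\in[0,\tau_j).$$

For $\xi$ in the compact set $Q:=\prod_{i\ge1}\{0,\pm2^{-i}\}$, put

$$\lambda_j(\xi):=\max\big(\{0\}\cup\{\alpha_i\mid i\le j,\ \xi_i=0\}\big),\qquad d_j(\xi):=\lambda_j(\xi)-\lambda_{j-1}(\xi)\ge0,$$

$$R(\xi,t):=\sum_jd_j(\xi)\omega_j(t)+\sum_{i:\,\xi_i=0}\tau_i.$$

Each $d_j$ is continuous on $Q$, so $R$ is bounded and l.s.c. on $Q\times[0,1]$. Changing $\xi_i$ does not affect $d_j$ for $j<i$, and always $0\le\sum_{j\ge i}d_j\omega_j\le\tau_i/2$. Therefore

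$$\text{replacing a nonzero }\xi_i\text{ by }0\text{ increases }R\text{ by an amount in }(0,2\tau_i). \tag{5.2}$$

For $(\xi,t)\in Q\times[0,1]$ set

$$x_0(\xi,t):=t-\sum w_i|\xi_i|,\qquad\Phi(\xi,t):=-\tfrac14x_0(\xi,t)-\sum\alpha_iw_i|\xi_i|+R(\xi,t).$$

Finally, let

$$\Omega:=\Big\{sv_{-1}+x_0(\xi,t)v_0+\sum\xi_iv_i\ \Big|\ (\xi,t)\in Q\times[0,1],\ \Phi(\xi,t)\le s\le\sup\Phi\Big\}.$$

This set is norm compact because $\Phi$ is bounded and l.s.c.

Let $\mathcal N$ consist of the tilts satisfying

$$|a_{-1}|<\tfrac12,\qquad|a_0|<\tfrac18,\qquad\liminf_{i\to\infty,\ i\in I_\alpha}\frac{|a_i|}{w_i}=0\ \text{ for every }\alpha. \tag{5.3}$$

It is a $G_\delta$ subset of the open set given by the first two conditions. It is dense there, since the last condition holds whenever $a_i=0$ for all large $i$.

**Step 2: minimizers at a fixed level.** Fix $a\in\mathcal N$, and put $\beta:=1+a_{-1}$ and $\lambda:=\frac14-a_0/\beta$. Then $\beta>0$, and both $\lambda$ and $\beta\lambda$ lie in $(0,1/2)$.

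At a point of $\Omega$ with parameters $(\xi,t,s)$, the second component of $f_a$ exceeds the first by $t$. For fixed $(\xi,t)$, the first component is smallest at $s=\Phi(\xi,t)$, where it equals

$$F(\xi,t)=\beta\Big\{-\lambda t+R(\xi,t)+\sum\big[(\lambda-\alpha_i)w_i|\xi_i|+a_i\xi_i/\beta\big]\Big\}.$$

The function $U(t):=\min_{\xi\in Q}F(\xi,t)$ is l.s.c. Every weakly minimal value has the form $z(t):=(U(t),U(t)+t)$.

Let $\xi$ attain $U(t)$. The least value of the $i$th square bracket over $\xi_i\ne0$ is

$$m_i:=2^{-i}\big[(\lambda-\alpha_i)w_i-|a_i|/\beta\big].$$

Vary one coordinate at a time and use (5.2). If $\xi_i=0$, then $m_i>0$, so $\alpha_i<\lambda$. If $\xi_i\ne0$, then $m_i<2\tau_i$, so

$$\lambda-\alpha_i<\frac{|a_i|}{\beta w_i}+\frac2i.$$

By (5.3), for each rational $\alpha\in(0,\lambda)$ the last inequality fails at some $i\in I_\alpha$, and there $\xi_i=0$. We conclude that

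$$\lambda_j(\xi)<\lambda\ \text{ for all }j,\qquad\lambda_j(\xi)\uparrow\lambda.$$

Thus $\sum d_j(\xi)=\lambda$, and infinitely many $d_j(\xi)$ are positive. For this $\xi$ and all $t'\in[0,1]$ we obtain

$$F(\xi,t')=F(\xi,0)-\beta\sum_jd_j(\xi)\,\tau_j\lfloor t'/\tau_j\rfloor. \tag{5.4}$$

The right-hand side is strictly decreasing in $t'$. For $t'>t$ this gives $U(t')\le F(\xi,t')<U(t)$. Hence $U$ is strictly decreasing.

**Step 3: proof of (a) and (b).** Since $\omega_j(0)=\omega_j(1)=0$, we have $U(1)=U(0)-\beta\lambda$. So the interval $(U(0),U(1)+1)$ has length greater than $1/2$. For $y$ in this interval, let $t$ be the largest point of $[0,1]$ with $U(t)+t\le y$. It exists by lower semicontinuity, and $t<1$. Since $U$ decreases, a strict inequality would persist slightly to the right of $t$. Hence $U(t)+t=y$.

Values at levels $t'>t$ have second component greater than $y$. Values at levels $t'<t$ have first component greater than $U(t)$. Values at level $t$ lie in $z(t)+\mathbb R_+e$. Thus $z(t)$ is minimal. The second components of the minimal values therefore cover the whole interval, which proves (a).

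Now let $t$ not be a dyadic rational, and let $\xi$ attain $U(t)$. Put $\eta_n:=\omega_n(t)$, so that $0<\eta_n\to0$. Moving from $t$ to $t-\eta_n$ leaves the terms with $j\le n$ in (5.4) unchanged. For $j>n$ it lowers $\tau_j\lfloor t/\tau_j\rfloor$ by at most $\eta_n$, since $t-\eta_n$ is a multiple of $\tau_j$. Therefore

$$0\le F(\xi,t-\eta_n)-U(t)\le\beta\big(\lambda-\lambda_n(\xi)\big)\eta_n=o(\eta_n).$$

The corresponding values $z_n\in f_a(\Omega)$ satisfy $(z_n-z(t))/\eta_n\to(0,-1)$. This contradicts (1.2) at $z(t)$ for every $M$. It also shows that both $(0,-1)$ and $(0,1)$ are contingent directions to $f_a(\Omega)+\Theta$ at $z(t)$. Every Fréchet normal there thus has zero second component, which proves (b).

**Step 4: the size of $\mathcal N$.** Suppose that $S$ is not of trace class, so that (5.1) holds. Given a Borel probability measure $P$ on $X$, we must find a translate of $\mathcal N$ of positive measure. Some ball of radius $1/16$ has positive measure. After restricting, normalizing and translating, we may assume that $P$ is carried by $\frac1{16}\mathbb B$.

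Since $\sum\int a_i^2\,dP<\infty$, there is $(\kappa_i)\in\ell^2$ with $\kappa_i\ge w_i$ and $\kappa_i^{-2}\int a_i^2\,dP\to0$. Then $P\{|a_i|\le\kappa_i\}\to1$. Hölder's inequality gives

$$\sum_{i\in I_\alpha}w_i^{2/3}\le\Big(\sum_{i\in I_\alpha}\frac{w_i}{\kappa_i}\Big)^{2/3}\Big(\sum\kappa_i^2\Big)^{1/3},$$

so $\sum_{i\in I_\alpha}w_i/\kappa_i=\infty$. We claim that, for $P$-almost every $a$,

$$\sum_{i\in I_\alpha,\ |a_i|\le\kappa_i}\frac{w_i}{\kappa_i}=\infty\quad\text{for every }\alpha. \tag{5.5}$$

Otherwise one of these sums is bounded on a set $G$ with $P(G)>0$. Its integral over $G$ is nevertheless infinite, because $P(G\cap\{|a_i|\le\kappa_i\})\to P(G)$. This contradiction proves (5.5).

Let $b=\sum b_iv_i$, where the $b_i$ are independent and uniform on $[-2\kappa_i,2\kappa_i]$. If $|a_i|\le\kappa_i$ and $0<\varepsilon\le1$, the event $|a_i+b_i|\le\varepsilon w_i$ has probability $\varepsilon w_i/(2\kappa_i)$. For each $a\in\frac1{16}\mathbb B$ satisfying (5.5), the second Borel–Cantelli lemma therefore gives $a+b\in\mathcal N$ almost surely. By Fubini's theorem, some $b$ satisfies $P(\mathcal N-b)=1$. Hence $\mathcal N$ is not Haar null. $\square$

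**Theorem 5.2** (trace class criterion for super efficiency) *For a bounded linear operator $S$ between real separable Hilbert spaces, the following are equivalent.*

*(i) $S$ is of trace class.*

*(ii) For every problem (1.1) satisfying (H1)–(H3) with $Z=\mathbb R^m$, and for all tilts outside a Haar null set, $\mathcal H^{m-1}$-almost every weakly minimal value is super minimal.*

*(iii) For every problem (1.1) with $\Theta=\mathbb R^2_+$, $\varphi=0$, a norm compact $\Omega$ and convex Lipschitzian components of $g$, the tilts for which the minimal values have positive length while only countably many are super minimal form a Haar null set.*

*Proof* Corollary 4.4 gives (i)$\Rightarrow$(ii). Since countable sets have zero length, (ii) implies (iii). If (i) fails, then $S$ has infinite rank, and Theorem 5.1 shows that (iii) fails. $\square$

**Remark 5.3** (scope of the criterion). Compactness of $S$ is not enough, and neither is the Hilbert–Schmidt property. For example, the inverse Dirichlet Laplacian on $L^2$ of a bounded domain in $\mathbb R^d$ has singular values of order $i^{-2/d}$. It satisfies (ii) only when $d=1$. The heat semigroup at a positive time satisfies (ii) for every $d$.

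Haar null sets cannot be replaced by meager sets in Theorem 5.2. By Theorem 5.1, for every trace class operator of infinite rank the exceptional tilts can be residual near the origin.

Finally, the criterion concerns the class of all constraint sets, and nonconvexity is essential to the counterexample. Suppose that $f_a(\Omega)+\Theta\subset\mathbb R^m$ is closed and convex and that $\Theta$ is pointed. At a minimal value that is not super minimal, a supporting functional vanishes on a ray of $\Theta$. The value then lies on the relative boundary of a proper exposed face. Such points form an $\mathcal H^{m-1}$-null set by Larman's theorem [18], so no tilt is needed in that case.
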